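# Controllability of the 1D heat equation with controls of optimal regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular a boundary control of the 1-D heat equation can be, and which states it then reaches. Regularity is measured in the log-convex Denjoy–Carleman classes that are stable under differentiation. A nonzero state can be steered to zero within such a class if and only if the class is non-quasianalytic. The control can then be taken as an explicit series, or else analytic except at the final time.

For each non-quasianalytic class we give the best sufficient and the best necessary growth conditions on the derivatives of a reachable state in a square of the complex plane. They coincide exactly when the class is strongly non-quasianalytic. In particular, controls of Gevrey order $s>1$ reach precisely the even holomorphic functions on the square that are Gevrey of order $s/2$ up to its boundary. A non-explicit version holds for admissible boundary control systems with analytic semigroup and compact resolvent that are null controllable in every time.

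## 1. Introduction

Null controllability of the heat equation goes back to Fattorini and Russell (1971) in one space dimension, and to Lebeau and Robbiano (1995) and Fursikov and Imanuvilov (1996) for arbitrary control regions in several. Direct constructions, which start with Jones (1977), produce very smooth controls. Building on Laroche et al. (2000), Martin et al. (2013) used flatness to steer any $L^2$ state of the 1-D equation to zero with an explicit control of any Gevrey order $s\in(1,2)$. Their theorem was later carried over to cylinders and to rough or degenerate coefficients, again with Gevrey controls (Martin et al., 2014, 2016a; Moyano, 2016).

Nonzero targets were treated by the same method in Martin et al. (2016b): functions holomorphic in a large enough disc are reached with controls of Gevrey order 2. See Davron and Lissy (2025) for flat outputs and interpolation in that class. Dardé and Ervedoza (2018) replaced the disc by any neighbourhood of the closure of the square
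$$D:=\{z\in\mathbb C:\ |\operatorname{Re}z|+|\operatorname{Im}z|<1\},$$
and Strohmaier and Waters (2022) gave another proof. For $L^2$ Dirichlet controls on $(-1,1)$ the reachable space is the Bergman space of $D$ (Hartmann and Orsoni, 2021). Kellay et al. (2022) described the states reached by controls with finitely many derivatives, and Glass (2026) estimated the cost of reaching a state.

To our knowledge two questions remain. How regular can a null control be? Which states are reached by the controls of a given Gevrey class, or of a more general class of smooth functions?

In this paper we answer them for the system of Martin et al. (2013),
$$
\begin{aligned}
&\theta_t=\theta_{xx}\quad\text{in }(0,T)\times(0,1),\\
&\theta_x(t,0)=0,\qquad \theta_x(t,1)=u(t),\qquad \theta(0,\cdot)=\theta_0\in L^2(0,1).
\end{aligned}\tag{1}
$$
The time $T>0$ is arbitrary. Functions are complex valued; for real data one takes the real part of the control. We impose bounds $|u^{(k)}|\le C^{k+1}\mu_1\cdots\mu_k$, where $(\mu_k)$ is nondecreasing and grows at most geometrically.

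We first transfer regularity from the control to the state on all of $\overline D$ (section 2). We then show that null controllability holds if and only if $\sum1/\mu_k<\infty$, and that the control can in that case be made analytic on $[0,T)$ (section 3). Under the same condition we characterize the reachable states and find the optimal growth conditions for them (section 4). Finally we extend both results to other parabolic boundary control systems (section 5).

We use the following notation. A *weight* is a sequence $M_0=1$, $M_k=\mu_1\cdots\mu_k$, with $0<\mu_1\le\mu_2\le\cdots$ and $\mu_k\le C_0^k$ for some $C_0$. For a smooth function $v$ on an interval $I$, with values in a Banach space $E$, set
$$\|v\|_h:=\sup_{k\ge0}\,\sup_{t\in I}\frac{\|v^{(k)}(t)\|}{h^kM_k}.$$
The class $C^M(I;E)$ consists of the $v$ with $\|v\|_h<\infty$ for some $h>0$. For controls, $I=[0,T]$. Since $M_jM_k\le M_{j+k}$ and $M_{k+1}\le C_0^{k+1}M_k$,
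$$\|vw\|_{h+h'}\le\|v\|_h\|w\|_{h'},\qquad \|v'\|_{C_0h}\le C_0h\|v\|_h.\tag{2}$$
The letter $C$ denotes constants that do not depend on orders of differentiation.

The weight is *non-quasianalytic* if $\sum1/\mu_k<\infty$, and *quasianalytic* otherwise. It is *strongly non-quasianalytic* if
$$\sum_{j>k}\frac1{\mu_j}\le C\frac{k}{\mu_k},\qquad k\ge1.$$
The Gevrey weights $k!^s$, $s>1$, are strongly non-quasianalytic. For a quasianalytic weight, a function in $C^M$ that vanishes to infinite order at one point is zero. This is the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8). For a non-quasianalytic weight $k/\mu_k\to0$, hence
$$k!\le C_h\,h^kM_k\qquad\text{for every }h>0.\tag{3}$$

Let $a_1\ge a_2\ge\dots>0$ have a finite sum $a$. Integrating the infinite convolution of the functions $a_k^{-1}\mathbf 1_{(0,a_k)}$ gives a nonincreasing $\phi\in C^\infty(\mathbb R)$ with
$$\phi=1\text{ on }(-\infty,0],\qquad\phi=0\text{ on }[a,\infty),\qquad|\phi^{(k)}|\le\frac{2^k}{a_1\cdots a_k};\tag{4}$$
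see Hörmander (1990, Theorem 1.3.5). A *step on* $(t_1,t_2)$ is a smooth nonincreasing function equal to $1$ near $(-\infty,t_1]$ and to $0$ near $[t_2,\infty)$. If $M$ is non-quasianalytic, then for every interval and every $h>0$ there is a step with $\|\phi\|_h<\infty$. Indeed, take $a_k=\min(\varepsilon,2/(h\mu_k))$ with $\varepsilon$ small, and translate.

## 2. The state is as regular as the control

Let $X$ be the Banach space of even functions that are continuous on $\overline D$ and holomorphic in $D$, with the supremum norm. We identify its elements with their restrictions to $(0,1)$.

**Proposition 1.** *Let $\theta$ solve (1) and let $0<\varepsilon<T$.*

*(a) If $u=0$, then $\|\partial_t^k\theta(t)\|_X\le C^{k+1}k!\,\|\theta_0\|_{L^2}$ on $[\varepsilon,T]$.*

*(b) If $\theta_0=0$ and $u\in C^\infty([0,T])$ vanishes to infinite order at $0$, then $\theta$ is in $C^\infty([0,T];X)$, vanishes to infinite order at $0$, and satisfies $\|\partial_t^k\theta(t)\|_X\le C\sup|u^{(k)}|$.*

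*(c) The map $(\theta_0,u)\mapsto\theta$ is continuous from $L^2\times C^\infty([0,T])$ to $C^\infty([\varepsilon,T];X)$, and $f:=\theta(T)$ satisfies*
$$\partial_t^k\theta(T)=f^{(2k)},\qquad u^{(k)}(T)=\int_0^1f^{(2k+2)}(x)\,dx.\tag{5}$$
*If $M$ is non-quasianalytic and $u\in C^M$, then $\theta\in C^M([\varepsilon,T];X)$.*

**Proof.** (a) We have
$$\theta(t,z)=\sum_{n\ge0}c_ne^{-n^2\pi^2t}\cos(n\pi z),\tag{6}$$
where $|c_n|\le\sqrt2\|\theta_0\|_{L^2}$ and $\|\cos(n\pi\,\cdot)\|_X\le e^{n\pi}$. So $t\mapsto\theta(t)\in X$ is holomorphic and bounded by $C\|\theta_0\|_{L^2}$ for $\operatorname{Re}t\ge\varepsilon/2$. The Cauchy estimates give the claim.

(b) Extend $u$ by zero to $t<0$. The method of images gives
$$\theta(t)=\int_0^TK_\sigma\,u(t-\sigma)\,d\sigma,\qquad K_\sigma(z):=\frac1{\sqrt{\pi\sigma}}\sum_{p\in2\mathbb Z+1}e^{-(z-p)^2/4\sigma}.$$
For $z\in\overline D$ we have $|\operatorname{Re}z-p|\ge|p|-1+|\operatorname{Im}z|$, so $\operatorname{Re}(z-p)^2\ge(|p|-1)^2$. Hence $\|K_\sigma\|_X\le C\sigma^{-1/2}$ on $(0,T]$, and we may differentiate under the integral.

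(c) Let $\phi$ be a step on $(0,\varepsilon/2)$ and split the data as $(\theta_0,\phi u)+(0,(1-\phi)u)$. Part (a) applies to the first solution from time $\varepsilon/2$ on, and part (b) applies to the second. This gives the continuity. With $\phi\in C^M$, it also gives the last assertion, by (2) and (3). Finally $\theta_t=\theta_{zz}$ in $D$ by analytic continuation, and $u(t)=\int_0^1\theta_t\,dx$. These two identities yield (5). ∎

Odd derivatives in $z$ vanish at $z=0$, so each is bounded on $D$ by the supremum of the next even one. For $M_k=k!^s$, $s>1$, the solution is therefore Gevrey of order $s$ in $t$ and $s/2$ in $z$ on $[\varepsilon,T]\times\overline D$.

## 3. Null controllability

We start from the parameterization of Laroche et al. (2000) and Martin et al. (2013),
$$\theta(t,x)=\sum_{n\ge0}y^{(n)}(t)\frac{x^{2n}}{(2n)!},\qquad u(t)=\sum_{n\ge1}\frac{y^{(n)}(t)}{(2n-1)!}.\tag{7}$$
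The flat output $y$ is cut off by a convolution of two functions. One makes the series converge, and the other places their sums in $C^M$ (lemma 2). This allows us to push any control into a short final interval (lemma 3). Alternating that operation with approximation by entire functions removes all singularities before time $T$ (lemma 4). In these three lemmas $M$ is a non-quasianalytic weight.

**Lemma 2.** *Let $0\le t_1<t_2\le T$ and $h>0$. There is a step $\phi$ on $(t_1,t_2)$ with the following property. For $\theta_0\in L^2(0,1)$, with $c_n$ as in (6), set*
$$y(t):=\phi(t)\,\overline y(t),\qquad\overline y(t):=\sum_{n\ge0}c_ne^{-n^2\pi^2t}.$$
*Then the control given by (7) for $t>t_1$, and by $0$ before, has compact support in $(t_1,t_2)$, steers $\theta_0$ to $0$ at time $T$, and satisfies $\|u\|_h\le C\|\theta_0\|_{L^2}$.*

**Proof.** Shrinking the interval, we may assume $t_1>0$. Put $\delta:=(t_2-t_1)/2$. Let $\phi_1$ be a step on $(t_1,t_1+\delta)$ with $\|\phi_1\|_{h/2}<\infty$, and let $\phi_2$ be a step on $(0,\delta)$ of Gevrey order $3/2$. Then $\phi:=-\phi_1*\phi_2'$ is a step on $(t_1,t_2)$. Letting $k$ derivatives fall on $\phi_1$ and $n$ on $\phi_2'$ gives
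$$|\phi^{(k+n)}|\le C^{n+1}n!^{3/2}\,(h/2)^kM_k,\qquad k,n\ge0.$$
The function $\overline y$ satisfies the same bound on $[t_1,T]$, with an extra factor $\|\theta_0\|_{L^2}$. This follows from proposition 1(a), $(k+n)!\le2^{k+n}k!\,n!$ and (3). From
$$y^{(k+n)}=\sum_{j\le k}\sum_{m\le n}\binom kj\binom nm\phi^{(j+m)}\,\overline y^{(k-j+n-m)}$$
we obtain
$$|y^{(k+n)}|\le C^{n+1}n!^{3/2}\,h^kM_k\,\|\theta_0\|_{L^2}.$$
As $(2n)!\ge n!^2$, the series (7) converge with all their derivatives on $[t_1,T]\times[0,1]$. They satisfy the equation and the boundary conditions in (1), and $\|u\|_h\le C\|\theta_0\|_{L^2}$.

Near $t_1$ we have $y=\overline y$. There the first series is the Taylor series in $x$ of the entire function (6), so $\theta$ is the free solution and $u=0$. Near $[t_2,T]$ both series vanish. ∎

**Lemma 3.** *Let $0<\tau<T$ and $0<h<h'$. If $u$ steers $\theta_1$ to $f$ at time $T$ and $\|u\|_h<\infty$, then any $\theta_0$ is steered to $f$ by a control $v$ that vanishes on $[0,\tau]$ and satisfies*
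$$\|v\|_{h'}\le C\big(\|u\|_h+\|\theta_0-\theta_1\|_{L^2}\big),$$
*with $C$ independent of $u,\theta_0,\theta_1$.*

**Proof.** Pick $\tau'\in(\tau,T)$ and a step $\phi$ on $(\tau,\tau')$ with $\|\phi\|_{h'-h}<\infty$. From $\theta_0-\theta_1$, the control $-\phi u$ leads at time $\tau'$ to a state of $L^2$ norm at most $C(\|u\|_h+\|\theta_0-\theta_1\|_{L^2})$. Lemma 2, with initial time $\tau'$ and parameter $h'$, gives a control $w$ supported in $(\tau',T)$ that steers this state to zero. Take $v:=u-\phi u+w$ and use (2). ∎

**Lemma 4.** *If some control in $C^M$ steers $\theta_0$ to $f$ at time $T$, then so does a control in $C^M$ that is real analytic on $[0,T)$.*

**Proof.** We adapt the approximation scheme of Whitney (1934) so that the final state is preserved.

Let $v$ vanish on $[0,\tau]$, $\tau>0$, with $\|v\|_h<\infty$, and let $h'>h$ and $\eta>0$. We claim that there is an entire function $b$ with
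$$\|v-b\|_{h'}\le\eta\ \text{ on }[0,T],\qquad|b(t)|\le\eta\ \text{ if }\operatorname{Re}t+|\operatorname{Im}t|\le\tau-\eta.\tag{8}$$
We use twice the following fact. If a family is bounded for one of the norms $\|\cdot\|_h$ and each derivative converges uniformly, then the family converges for every larger value of $h$.

Extend $v$ by zero to $t<0$. By this fact, $\|v(\cdot-\varepsilon)-v\|_{h'}\le\eta/2$ on $[0,T]$ for some $\varepsilon>0$. Multiplying $v(\cdot-\varepsilon)$ by a suitable step on $(T,T+\varepsilon)$ gives a function $\tilde v$ supported in $[\tau,T+\varepsilon]$, with $\|\tilde v\|_{(h+h')/2}<\infty$ on $\mathbb R$. The entire functions
$$b_\sigma(t):=\frac1{\sqrt{4\pi\sigma}}\int e^{-(t-p)^2/4\sigma}\,\tilde v(p)\,dp$$
then tend to $\tilde v$ for $\|\cdot\|_{h'}$ as $\sigma\to0$. They tend to zero uniformly on the sector in (8), because there $\operatorname{Re}(t-p)^2\ge\eta^2$ for $p\ge\tau$. This proves the claim.

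Call two controls equivalent if they steer $0$ to the same state at time $T$. Let $u$ be the given control, with $\|u\|_h<\infty$. Choose $0<\tau_0<\tau_1<\cdots$ tending to $T$, and $h<h_0<h_1<\dots<2h$. By lemma 3, $u$ is equivalent to some $v_0$ that vanishes on $[0,\tau_0]$ and has $\|v_0\|_{h_0}<\infty$.

Suppose $v_n$ vanishes on $[0,\tau_n]$ and $\|v_n\|_{h_{2n}}<\infty$. Let $b_n$ satisfy (8) for $v_n$, $\tau_n$, $h_{2n+1}$ and some $\eta_n\le2^{-n}$. By lemma 3, $v_n-b_n$ is equivalent to a control $v_{n+1}$ that vanishes on $[0,\tau_{n+1}]$, with $\|v_{n+1}\|_{h_{2n+2}}\le C_n\eta_n$. As $C_n$ does not depend on $\eta_n$, we can arrange that $C_n\eta_n\le2^{-n}$.

The series $\sum b_n$ converges for $\|\cdot\|_{2h}$ on $[0,T]$. It also converges locally uniformly in the open sector $\operatorname{Re}t+|\operatorname{Im}t|<T$, so its sum is analytic on $[0,T)$. Since $b_0+\dots+b_n+v_{n+1}$ is equivalent to $u$ and $v_{n+1}\to0$ uniformly, the sum is equivalent to $u$. ∎

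We can now decide which classes contain null controls.

**Theorem 5.** *Let $M$ be a weight and $T>0$.*

*(a) If $M$ is non-quasianalytic, every $\theta_0\in L^2(0,1)$ is steered to $0$ at time $T$ by a control in $C^M([0,T])$. This control can be chosen either of the form (7) with support in any given open subinterval, or real analytic on $[0,T)$. The solution is in $C^M([\varepsilon,T];X)$ for every $\varepsilon\in(0,T)$.*

*(b) If $M$ is quasianalytic, the final state $\theta(T)$ determines both $\theta_0\in L^2(0,1)$ and $u\in C^M([0,T])$. In particular no nonzero state is steered to $0$ by such a control.*

**Proof.** Part (a) follows from lemmas 2 and 4 and proposition 1(c). For (b) we may assume $\theta(T)=0$, by linearity. By (5), $u$ vanishes to infinite order at $T$, so $u=0$ by the Denjoy–Carleman theorem. All the $c_n$ in (6) are then zero. ∎

The main theorem of Martin et al. (2013) is the case $M_k=k!^s$, $1<s<2$, of the first option in (a). The weights
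$$\mu_k=k\ln^\alpha(k+1),\qquad\alpha\ge0,\tag{9}$$
define classes contained in every Gevrey class of order $s>1$. They allow null controllability exactly when $\alpha>1$. By (b), the interval of analyticity $[0,T)$ cannot be replaced by $[0,T]$ when $\theta_0\ne0$.

## 4. Exact controllability

In this section $M$ is a non-quasianalytic weight. We write $\mathcal R^M$ for the set of all final states $\theta(T)$ with $\theta_0\in L^2(0,1)$ and $u\in C^M$.

The series (7) may diverge when $C^M$ is large, so we argue differently. We take a curve that satisfies the heat equation to infinite order at $t=T$, and correct it into a true solution by integrating backward in time (lemma 6 and proposition 7). We then determine which growth conditions guarantee such a curve (lemmas 8 and 9).

For $g\in X$ and $\sigma>0$ set
$$S_\sigma g(z):=\frac1{i\sqrt{4\pi\sigma}}\int_{-i}^{i}e^{(z-w)^2/4\sigma}g(w)\,dw.$$
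This is a form of the Wick rotation of Strohmaier and Waters (2022). The broken path used below appears in Ervedoza and Tendani-Soler (2025).

**Lemma 6.** *The function $S_\sigma g$ is even and entire, and $\partial_\sigma S_\sigma g=-\partial_z^2S_\sigma g$. Moreover $\|S_\sigma g\|_X\le2\sigma^{-1/2}\|g\|_X$, and $S_\sigma g\to g$ pointwise in $D$ as $\sigma\to0$.*

**Proof.** The first sentence is read off the kernel. For $z\in D$ put $\beta_\pm:=1\pm iz$, so that $|\beta_\pm|\le2$ and $|\arg\beta_\pm|<\pi/4$. Integrating along the segments from $-i$ to $z$ and from $z$ to $i$ gives
$$S_\sigma g(z)=\sum_\pm\frac{\beta_\pm}{\sqrt{4\pi\sigma}}\int_0^1e^{-\rho^2\beta_\pm^2/4\sigma}\,g(z\pm i\rho\beta_\pm)\,d\rho.$$
The exponentials have modulus at most $1$, which gives the bound. After the substitution $\rho=2\sqrt\sigma\,\xi$, dominated convergence shows that each term tends to $g(z)/2$. ∎

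**Proposition 7.** *A function $f\in X$ belongs to $\mathcal R^M$ if and only if there is $F\in C^M([0,T];X)$ with $\partial_t^kF(T)=f^{(2k)}$ for all $k\ge0$.*

**Proof.** If $f\in\mathcal R^M$, take $F:=(1-\phi)\theta$, where $\phi\in C^M$ is a step on $(0,T)$, and use proposition 1(c).

Conversely, let $F$ be given and set
$$G(t,z):=F(t,0)+\int_0^z(z-w)F_t(t,w)\,dw,\qquad g:=G_t-G_{zz}=G_t-F_t.$$
By (2), both $G$ and $g$ are in $C^M([0,T];X)$. Taylor's formula for the even function $f^{(2k)}$ gives $\partial_t^kG(T)=f^{(2k)}$. Thus $g$ vanishes to infinite order at $T$, and it stays in $C^M$ when extended by zero to $t>T$. Define
$$V(t):=\int_0^TS_\sigma g(t+\sigma)\,d\sigma,\qquad0\le t\le T.$$
By lemma 6, $\|\partial_t^kV\|_X\le4\sqrt T\sup\|\partial_t^kg\|_X$. Hence $V\in C^M([0,T];X)$, and $V(T)=0$.

Let $V_\varepsilon$ be the same integral over $(\varepsilon,T)$. Then
$$(\partial_t-\partial_z^2)V_\varepsilon=\int_\varepsilon^T\partial_\sigma\big[S_\sigma g(t+\sigma)\big]d\sigma=-S_\varepsilon g(t+\varepsilon)=-S_\varepsilon g(t)+O(\sqrt\varepsilon).$$
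As $\varepsilon\to0$, $V_\varepsilon$ and $\partial_tV_\varepsilon$ converge in $X$, and therefore $\partial_z^2V_\varepsilon$ converges pointwise in $D$. We get $V_t-V_{zz}=-g$ in $D$.

So $\theta:=G+V$ is in $C^M([0,T];X)$, solves the heat equation, and satisfies $\theta(T)=f$. It is even, and $\theta_{xx}=\theta_t$ is continuous up to $x=1$. It is thus a classical solution of (1), for the control $u(t)=\int_0^1\theta_t\,dx$, which is in $C^M$. ∎

To turn this criterion into a growth condition, set $M^*_0:=1$ and, for $k\ge1$,
$$r_k:=k\Big(\sum_{j\ge1}\frac1{\max(\mu_j,\mu_k)}\Big)^{-1},\qquad M_k^*:=\min_{0\le m\le k}M_m\,r_k^{\,k-m}.\tag{10}$$
The sequence $(r_k)$ is increasing and $r_k\le\mu_k$. Consequently
$$r_1M^*_k\le M^*_{k+1}\le M_{k+1}.\tag{11}$$
The sequence $M^*$ comes from the Borel problem. The next lemma is in substance due to Petzsche (1988) and Schmets and Valdivia (2004); we include a proof for vector-valued data.

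**Lemma 8.** *Let $(e_j)_{j\ge0}$ be a sequence in a Banach space $E$ with $\|e_j\|\le C_1^{j+1}M_j^*$. Then there is $F\in C^M(\mathbb R;E)$ that vanishes for $t\le T/2$ and satisfies $F^{(k)}(T)=e_k$ for all $k$.*

**Proof.** For $j\ge0$, let $\phi_j$ be given by (4) with $a_m=1/r_j$ for $m\le j$ and $a_m=1/\mu_m$ for $m>j$. The function
$$\chi_j(t):=\frac{t^j}{j!}\,\phi_j(|t|)$$
is smooth, and $\chi_j^{(k)}(0)=\delta_{jk}$. For $j\ge1$ it is supported in $|t|\le2j/r_j\le2\sum1/\mu_m$. Since $(2j)^n/n!\le e^{2j}$ and $r_j\le1/a_m$ for all $m$, Leibniz's formula gives
$$|\chi_j^{(k)}|\le\sum_{m\le\min(j,k)}\binom km\frac{(2j/r_j)^{j-m}}{(j-m)!}\,\frac{2^{k-m}}{a_1\cdots a_{k-m}}\le\frac{3^ke^{2j}}{r_j^{\,j}\,a_1\cdots a_k}.$$
The last denominator equals $r_j^{\,j-k}$ if $k\le j$, and $M_j/M_k$ if $k>j$. In both cases it is at least $M_j^*/M_k$. Hence $|\chi_j^{(k)}|\le3^ke^{2j}M_k/M_j^*$, and by (4) this also holds for $j=0$. For $R>e^2C_1$ large enough,
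$$F(t):=\sum_{j\ge0}R^{-j}\chi_j\big(R(t-T)\big)\,e_j$$
has the required properties. ∎

The derivatives of a state are tied together by holomorphy, so a converse to lemma 8 for arbitrary sequences would not suffice. We show that geometric sequences already force the loss from $M$ to $M^*$. The use of the Poisson integral in such questions goes back to Carleson (1961).

**Lemma 9.** *Let $r,h>0$. If $y\in C^\infty([0,T])$ vanishes to infinite order at $0$ and $y^{(n)}(T)=(-r)^n$ for all $n\ge0$, then*
$$r^k\le2(1+rT)\,(eh)^kM_k^*\,\|y\|_h,\qquad k\ge1.$$

**Proof.** We may assume $\|y\|_h<\infty$. For $\rho>0$ put
$$\omega(\rho):=\sup_{n\ge0}\ln\frac{\rho^n}{M_n}=\sum_{j\ge1}\ln^+\frac\rho{\mu_j},\qquad P(\rho):=\frac2\pi\int_0^\infty\frac{\omega(\rho\xi)}{1+\xi^2}\,d\xi.$$
Extend $y$ by $0$ for $t<0$ and by $e^{-r(t-T)}$ for $t>T$. The extension is smooth. With $N:=(T+1/r)\|y\|_h$, it satisfies $\|y^{(n)}\|_{L^1(\mathbb R)}\le Nh^nM_n$. The function
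$$\Psi(\zeta):=\frac{r-\zeta}{r+\zeta}\Big(\int_0^Ty(t)e^{-\zeta(T-t)}dt+\frac1{r-\zeta}\Big)$$
is holomorphic and bounded for $\operatorname{Re}\zeta\ge0$, and $\Psi(r)=1/(2r)$. For real $\xi\neq0$, integration by parts gives
$$|\Psi(i\xi)|=\Big|\int_{\mathbb R}y(t)e^{i\xi t}dt\Big|\le Ne^{-\omega(|\xi|/h)}.$$
The value $\ln|\Psi(r)|$ is at most the Poisson integral of the boundary values of $\ln|\Psi|$. Therefore
$$e^{P(r/h)}\le2rN=2(1+rT)\|y\|_h.$$

It remains to prove that
$$\rho^ke^{-P(\rho)}\le e^kM_k^*\qquad\text{for all }\rho>0.\tag{12}$$
Since $\int_0^\infty(1+\xi^2)^{-1}\ln\xi\,d\xi=0$, we have $P(\rho)\ge\ln(\rho^m/M_m)$ for every $m$. For $\rho\le r_k$ this gives $\rho^ke^{-P(\rho)}\le M_k^*$.

Now let $\rho\ge r_k$. The numbers $x_j:=r_k/\max(\mu_j,\mu_k)$ lie in $(0,1]$ and their sum is $k$. Differentiating $P$ term by term and using the concavity of $\arctan$, we find
$$\rho P'(\rho)=\frac2\pi\sum_j\arctan\frac\rho{\mu_j}\ge\frac2\pi\sum_jx_j\arctan\frac\rho{r_k}\ge k\Big(1-\frac{r_k}\rho\Big).$$
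So the derivative of $k\ln\rho-P(\rho)$ is at most $kr_k/\rho^2$, whose integral over $(r_k,\infty)$ is $k$. This proves (12). ∎

For a positive sequence $L$ define
$$\mathcal A^L:=\big\{f\in X:\ \exists C\ \ \forall k\ge0,\ \ f^{(2k)}\in X\text{ and }\|f^{(2k)}\|_X\le C^{k+1}L_k\big\}.$$
Write $L\preceq L'$ if $L_k\le C^{k+1}L'_k$ for some $C$ and all $k$. The following is our main result.

**Theorem 10.** *Let $M$ be a non-quasianalytic weight, let $M^*$ be given by (10), and let $0<\tau<T$.*

*(a) We have*
$$\mathcal A^{M^*}\subset\mathcal R^M\subset\mathcal A^M.$$
*Each $f\in\mathcal R^M$ is reached at time $T$ from every $\theta_0\in L^2(0,1)$ by a control in $C^M$. This control can be chosen either zero on $[0,\tau]$ or real analytic on $[0,T)$.*

*(b) Both inclusions are optimal: for every weight $L$,*
$$\mathcal A^L\subset\mathcal R^M\iff L\preceq M^*,\qquad\qquad\mathcal R^M\subset\mathcal A^L\iff M\preceq L.$$

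*(c) If $M$ is strongly non-quasianalytic, then $\mathcal R^M=\mathcal A^M$. Otherwise $\mathcal R^M\ne\mathcal A^L$ for every weight $L$.*

**Proof.** (a) The inclusions follow from proposition 7 and lemma 8, and the rest from lemmas 3 and 4.

(b) The implications from right to left follow from (a).

Assume $\mathcal A^L\subset\mathcal R^M$, with $L_k=\lambda_1\cdots\lambda_k$. Let $E$ be the Banach space of the $f\in\mathcal A^L$ with
$$\|f\|_E:=\sup_k\|f^{(2k)}\|_X/L_k<\infty.$$
For $n\ge1$, let $E_n$ be the set of the $f\in E$ reached from $0$ by a control that vanishes on $[0,T/2]$ and has $\|u\|_n\le n$. These controls form a closed bounded convex subset of $L^2(0,T)$, which is weakly compact. So $E_n$ is closed, convex and symmetric, and $E=\bigcup E_n$ by (a). By Baire's theorem some $E_n$ contains a ball centred at $0$. For this $n$, every $f\in E$ is reached from $0$ by a control that vanishes on $[0,T/2]$ and has $\|u\|_n\le C\|f\|_E$.

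Fix $k\ge1$, put $r:=\lambda_k$, and apply this to
$$f(z):=\frac{\cos(\sqrt r\,z)}{\cosh\sqrt r}.$$
We have $f''=-rf$ and $\|f\|_X=f(i)=1$, so $\|f\|_E=\sup_jr^j/L_j=r^k/L_k$. We observe the solution at the vertex $i$ of the square and set $y(t):=\theta(t,i)$. By proposition 1, $y$ satisfies the hypotheses of lemma 9 and $\|y\|_n\le Cr^k/L_k$. Hence
$$L_k\le C(1+\lambda_kT)(en)^kM_k^*.$$
Since $\lambda_k$ grows at most geometrically, $L\preceq M^*$.

Assume next $\mathcal R^M\subset\mathcal A^L$. Consider the Banach space of pairs $(\theta_0,u)$ with norm $\|\theta_0\|_{L^2}+\|u\|_1$, where $\|\cdot\|_1$ is $\|\cdot\|_h$ for $h=1$. The pairs whose final state satisfies $\|f^{(2k)}\|_X\le n^{k+1}L_k$ for all $k$ form a closed, convex, symmetric set, by proposition 1(c). These sets cover the space, so Baire's theorem gives $n$ and $C$ with
$$\|f^{(2k)}\|_X\le Cn^kL_k\big(\|\theta_0\|_{L^2}+\|u\|_1\big).$$
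Apply this to the solution $e^{r(t-T)}\cosh(\sqrt r\,z)/\cosh\sqrt r$ with $r:=\mu_k$. The left side is $r^k$, and the bracket is at most $(1+\sqrt r)\,r^k/M_k$. Thus $M_k\le C(1+\sqrt{\mu_k})\,n^kL_k$, and $M\preceq L$.

(c) By (a) and (b), it suffices to show that $M\preceq M^*$ if and only if $M$ is strongly non-quasianalytic. If $M$ is strongly non-quasianalytic, then $r_k\ge\mu_k/C$ with $C\ge1$, so $M_k^*\ge C^{-k}M_k$. Conversely, if $M\preceq M^*$, then
$$\mu_k^kM_k\le M_{2k}\le C^{2k+1}M_k\,r_{2k}^k,$$
so $\mu_k\le Cr_{2k}$. It follows that
$$\sum_{j>k}\frac1{\mu_j}\le\frac k{\mu_k}+\frac{2k}{r_{2k}}\le C\frac k{\mu_k}.\qquad∎$$

**Corollary 11.** *Let $\theta_0\in L^2(0,1)$, $T>0$ and $s>1$. A state $f$ is reached from $\theta_0$ by a control of Gevrey order $s$ on $[0,T]$ if and only if it extends to an even holomorphic function on $D$ such that, for some $C$,*
$$\sup_D|f^{(n)}|\le C^{n+1}\,n!^{s/2},\qquad n\ge0.$$
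*It is reached by a control in $C^\infty([0,T])$ if and only if it extends to an even holomorphic function on $D$ each of whose derivatives is bounded.*

**Proof.** Apply theorem 10 to $M_k=k!^s$. We have $k!^2\le(2k)!\le4^kk!^2$, and odd derivatives are handled as at the end of section 2.

In the $C^\infty$ case, necessity follows from proposition 1(c). For sufficiency, Borel's classical lemma gives $F\in C^\infty([0,T];X)$ with $\partial_t^kF(T)=f^{(2k)}$. The construction of proposition 7 then gives a smooth control that steers some $\theta_1$ to $f$. Add to it the control of lemma 2 for $\theta_0-\theta_1$. ∎

For $s=2$ the targets are the even functions holomorphic near $\overline D$. In that case sufficiency can also be deduced from Dardé and Ervedoza (2018) by interior regularity. For $s<2$ one could instead combine (7) with a Borel theorem, as in Martin et al. (2016b). Neither argument covers $s>2$, where a target may be singular on $\partial D$.

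The gap in theorem 10(a) is easy to compute for the weights (9) with $\alpha>1$. There $r_k$ is comparable to $k\ln^{\alpha-1}(k+1)$. Also $r_k/\mu_j\le(k/j)^{1+\alpha}$ for $j\le k$, so
$$e^{-(1+\alpha)k}r_k^k\le M_k^*\le r_k^k.$$
If $L$ is the weight (9) with exponent $\alpha'$, then $\mathcal A^L\subset\mathcal R^M$ exactly when $\alpha'\le\alpha-1$. For such $M$ the exact description of $\mathcal R^M$ is the one in proposition 7.

## 5. Other parabolic systems

The explicit formulas above are specific to (1), but the conditions on the weights are not. Consider
$$\dot\theta=A\theta+Bu$$
with a Hilbert state space $H$ and a Hilbert control space $U\ne\{0\}$, in the framework of Tucsnak and Weiss (2009). We assume:

- **(H1)** $A$ generates an analytic semigroup on $H$ and has compact resolvent.
- **(H2)** $B\in\mathcal L(U,D(A^*)')$ is admissible, and $Bv\in H$ only if $v=0$.
- **(H3)** Every state can be steered to zero in any positive time by an $L^2$ control.

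The second part of (H2) expresses that the control acts on the boundary. The assumptions hold for the heat equation in a smooth bounded connected domain $\Omega\subset\mathbb R^N$, with Dirichlet control on any nonempty open part of the boundary and $H=H^{-1}(\Omega)$ (Lebeau and Robbiano, 1995; Tucsnak and Weiss, 2009). They also hold for $\rho(x)\theta_t=(a(x)\theta_x)_x$ with one end insulated and the flux controlled at the other, when $a$ and $\rho$ are measurable and lie between two positive constants (Martin et al., 2016a).

Let $X$ now be the space of states reached from $0$ by $L^2$ controls at time $T$, normed by the least norm of such a control. Under (H3) this space does not depend on $T$ (Seidman, 1979). By the closed graph theorem, different times give equivalent norms, and $e^{tA}\in\mathcal L(H,X)$ for $t>0$.

A *jet* of $f$ is a sequence $(f_k,u_k)_{k\ge0}$ in $X\times U$ with
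$$f_0=f,\qquad f_{k+1}=Af_k+Bu_k.$$
By (H2), a state has at most one jet. Let $\mathcal A^L$ be the set of states having a jet with $\|f_k\|_X+\|u_k\|_U\le C^{k+1}L_k$.

**Theorem 12.** *Under (H1)–(H3), theorems 5 and 10 hold with $U$-valued controls, with $H$ in place of $L^2(0,1)$, and with these definitions of $X$ and $\mathcal A^L$. Only the reference to formula (7) is dropped.*

**Proof.** We replace each argument that used the form of (1).

*Regularity.* Proposition 1(a) follows from $\theta^{(k)}(t)=e^{\varepsilon A/2}A^ke^{(t-\varepsilon/2)A}\theta_0$ and (H1). Part (b) follows from $\theta(t)=\int_0^Te^{\sigma A}Bu(t-\sigma)\,d\sigma$ and the definition of the norm of $X$. Part (c) follows as before, with (5) replaced by the statement that $(\theta^{(k)}(T),u^{(k)}(T))_k$ is the jet of $\theta(T)$.

In particular, if $\theta(T)=0$, then $u$ vanishes to infinite order at $T$. In a quasianalytic class this forces $\langle u,v\rangle=0$ for every $v\in U$. Then $e^{tA}\theta_0=0$ for $t\ge T$, hence for all $t>0$ by analyticity. This proves theorem 5(b). From now on $M$ is non-quasianalytic.

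*Replacing a source by a control.* Fix $\delta>0$. For $f\in X$, let $\Gamma f\in L^2(\mathbb R;U)$ be the control of least norm, supported in $[-\delta,0]$, that steers $0$ at time $-\delta$ to $f$ at time $0$. The map $\Gamma$ is linear and bounded. The Bochner integral
$$Wg:=\int_{\mathbb R}\big(\Gamma g(\sigma)\big)(\cdot-\sigma)\,d\sigma$$
defines a bounded map from $L^1(\mathbb R;X)$ to $L^2(\mathbb R;U)$. It commutes with translations, and therefore with derivatives.

Let $g$ be smooth and supported in $[t_1+\delta,t_2]\subset[\delta,T]$. Then $Wg$ is supported in $[t_1,t_2]$, and it steers $0$ to $\int e^{(T-\sigma)A}g(\sigma)\,d\sigma$ at time $T$. Moreover
$$\sup\|(Wg)^{(k)}\|_U\le\sqrt T\,\|W(g^{(k+1)})\|_{L^2}\le C\sup\|g^{(k+1)}\|_X,$$
so $\|Wg\|_{C_0h}\le C_h\|g\|_h$ for every $h>0$.

*Null controls.* Take $\delta<t_2-t_1$ and $g(\sigma):=\phi'(\sigma)e^{\sigma A}\theta_0$, where $\phi$ is a step on $(t_1+\delta,t_2)$. Then $Wg$ steers $0$ to $-e^{TA}\theta_0$, so it steers $\theta_0$ to $0$. Given any $h>0$, we can choose $\phi$ so that $\|g\|_h\le C\|\theta_0\|_H$, by proposition 1(a), (2) and (3). This replaces lemma 2. Lemmas 3 and 4 and theorem 5(a) follow with the same proofs.

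*The inclusions.* The inclusion $\mathcal R^M\subset\mathcal A^M$ follows from the regularity above. Let $f\in\mathcal A^{M^*}$, and consider the Banach space
$$\{(p,v,q)\in X\times U\times X:\ q=Ap+Bv\}.$$
By (11), lemma 8 applies in this space to $e_0:=0$ and $e_{j+1}:=(f_j,u_j,f_{j+1})$. The derivative of the resulting curve is a triple $(F,u,F_1)$ of class $C^M$. It vanishes for $t\le T/2$, and its $k$-th derivative at $T$ is $(f_k,u_k,f_{k+1})$.

The function $g:=F'-F_1$ vanishes to infinite order at $T$. Replace it by zero for $t>T$. On $[0,T]$ we have $F'=AF+Bu+g$, with $F(0)=0$ and $F(T)=f$. By Duhamel's formula, the control $u+Wg\in C^M$, built with $\delta=T/2$, steers $0$ to $f$.

*Optimality.* For every real $\lambda$ there is a pair $(f,v)\ne0$ in $H\times U$ with $Af+Bv=\lambda f$. If $\lambda$ is an eigenvalue, take an eigenvector and $v=0$. Otherwise take $v\neq0$ and $f=(\lambda-A)^{-1}Bv$. Since $e^{\lambda(t-T)}(f,v)$ is a trajectory, $f\in e^{TA}H+X=X$. The jet of $f$ is $\lambda^k(f,v)$. Normalize so that $\|f\|_X+\|v\|_U=1$.

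Now repeat the proof of theorem 10(b) with $\|f_k\|_X+\|u_k\|_U$ in place of $\|f^{(2k)}\|_X$. In the first half use the pair with $\lambda=-\lambda_k$, and set $y(t):=\ell(\theta(t),u(t))$, where $\ell$ is a linear form of norm one on $X\times U$ with $\ell(f,v)=1$. In the second half use the trajectory with $\lambda=\mu_k$, for which $\|\theta_0\|_H+\|u\|_1\le C\mu_k^k/M_k$. The proof of part (c) is unchanged. ∎
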